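# Sharp limits to the coefficient-robustness of a-posteriori-steered p-robust multigrid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multigrid solver of Miraçi, Papež, and Vohralík combines vertex-patch smoothing with a line search on every level. Its contraction factor $\alpha$ is bounded away from one uniformly in the polynomial degree $p$, with a bound that depends on the contrast of the diffusion coefficient. Their experiments suggest simultaneous robustness in $p$, in the number of levels $J$, and in the contrast. We determine how far this holds for uniformly refined simplicial meshes and scalar coefficients that are constant on the coarsest elements. Let $1=p_0\le\dots\le p_J=p$ be the degrees on the levels. Up to a constant depending only on the coarsest mesh, $(1-\alpha^2)^{-1}$ is at most $(J+\ln p)\sum_{j=0}^J(1+\ln p_j)^{-2}$ in two dimensions and at most $2^Jp^2$ in three. In each dimension, one fixed geometry attains the bound at high contrast, for every $J$ and every choice of degrees. For the planar checkerboard with contrast at least $J^2$ and degree $p$ on all levels $j\ge1$, the exact order is $1+J^2/(1+\ln p)^2$. The step-sizes are unrestricted, and adaptive smoothing with a fixed bulk parameter does not change these orders.

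**Key words.** multigrid method, lower bound, $p$-robustness, discontinuous coefficients, optimal step-sizes, a posteriori error estimate

**AMS subject classifications.** 65N55, 65N30, 65F10, 65N15

## 1. Introduction

Miraçi, Papež, and Vohralík [10] introduced a V-cycle for conforming finite elements of degree $p$. A lowest-order coarse solve is followed by one additive vertex-patch smoothing step per level, whose length is found by exact line search. The algebraic errors $e$ and $e^+$ before and after a cycle satisfy, in the energy norm,

$$\|e^+\|_a^2=\|e\|_a^2-\eta_{\rm alg}(e)^2, \tag{1.1}$$

where $\eta_{\rm alg}$ is computable. Thus the single number

$$M:=\sup_{e\ne0}\frac{\|e\|_a^2}{\eta_{\rm alg}(e)^2}=\frac1{1-\alpha^2} \tag{1.2}$$

describes both the worst contraction factor $\alpha$ of the solver and the worst underestimation of the error by its estimator.

The bounds on $M$ in [10] are independent of $p$ but depend on the contrast of the coefficient. On uniformly refined meshes with $J\le4$, the experiments there show no such dependence, even for a checkerboard of contrast about $10^6$. They point to robustness in $p$, $J$, and the coefficient at once [10, sections 9.1 and 11]. We ask how much of this can be proved.

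Our results concern uniform refinement and scalar coefficients resolved by the coarsest mesh. Put $L_j:=1+\ln p_j$ and

$$\Phi_2:=(J+L_J)\sum_{j=0}^J\frac1{L_j^2},\qquad \Phi_3:=2^Jp^2. \tag{1.3}$$

First, in dimension $d\in\{2,3\}$, two highly conducting squares or cubes that touch at a vertex give $M\gtrsim\Phi_d$, if one of them lies away from the boundary. Hence $p$-robustness is not uniform in the contrast, even for $J=1$. Second, nothing worse can happen: $M\lesssim\Phi_d$ for every coefficient in our class. Third, for the planar checkerboard with contrast at least $J^2$ and $p_1=\dots=p_J=p$,

$$M\approx1+\Big(\frac{J}{1+\ln p}\Big)^2. \tag{1.4}$$

In this test case of [10], the solver is therefore not jointly robust in $J$ and the contrast. Here, however, a higher degree helps, and robustness is restored exactly when $\ln p$ is at least of the order of $J$.

The closest earlier work is that of Oswald [11], who determined the worst-case behavior of the BPX preconditioner for linear elements under arbitrary coefficient jumps. For $p=1$, (1.3) reduces to the familiar orders $J^2$ and $2^J$. The role of vertex contacts is known from that work and from the study of the weighted $L^2$-projection [5, 14], and our geometries are of the same kind. For linear elements, quasi-monotone coefficients are treated in [7], and the V-cycle with general jumps in [6, 15].

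For high degrees, the basic $p$-robust decomposition is due to Schöberl et al. [12]. Innerberger et al. [8] obtain bounds independent of $p$ and $J$ for a local variant of the solver with safeguarded step-sizes, with constants that depend on the contrast. Li and Zheng [9] obtain coefficient-robust $hp$ Schwarz decompositions under additional hypotheses.

To our knowledge, three features of the present work are new: (1) the sharp joint dependence on the levels and on all the degrees; (2) the gain $L_j^{-2}$ from high-order smoothing on intermediate levels; (3) contrast-uniform bounds, in both directions, for the nonlinear cycle with unrestricted line search.

Section 2 gives the setting, and section 3 explains the form of $\Phi_2$. The solver is recalled in section 4, and the results are stated in section 5. Sections 6 and 7 prove the upper and lower bounds, and section 8 concludes.

## 2. Setting

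### 2.1. Model problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope with a conforming simplicial mesh $\mathcal T_0$. Let $\mathcal K>0$ be scalar and constant on each element of $\mathcal T_0$. We consider the operator $-\nabla\cdot(\mathcal K\nabla\,\cdot)$ with homogeneous Dirichlet conditions. For $i\in\mathbb Z$, set $h_i:=2^{-i}$ and

$$(u,v)_{\mathcal K}:=\int_\Omega\mathcal Kuv,\qquad a(u,v):=\int_\Omega\mathcal K\nabla u\cdot\nabla v,\qquad b_i(u,v):=a(u,v)+4^i(u,v)_{\mathcal K}.$$

The corresponding norms are $\|\cdot\|_{\mathcal K}$, $\|\cdot\|_a$, and $\|\cdot\|_{(i)}$. The unweighted $L^2(T)$-norm is $\|\cdot\|_T$. All constants, including those hidden in $\lesssim$, $\gtrsim$, and $\approx$, depend only on $\mathcal T_0$.

### 2.2. A hierarchy of meshes and spaces

Let $\mathcal T_j$ be the $j$th uniform refinement of $\mathcal T_0$ by edge midpoints, with the rule of [3] if $d=3$. The elements fall into finitely many similarity classes, and those of $\mathcal T_j$ have diameter $\approx h_j$. For a vertex $\mathbf a$ in the vertex set $\mathcal V_j$, let $\psi_{j,\mathbf a}$ be the hat function and $\omega_j^{\mathbf a}$ the open patch.

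Given $J\ge1$ and $1=p_0\le\dots\le p_J=p$, define

$$V_j:=\mathbb P_{p_j}(\mathcal T_j)\cap H_0^1(\Omega),\qquad V_j^{\mathbf a}:=V_j\cap H_0^1(\omega_j^{\mathbf a}),\qquad N:=J+L_J.$$

## 3. Motivation: counting scales at a cross point

This section is heuristic and is not used in the proofs. Consider two highly conducting squares that touch at the origin, and measure depth by $s=\log_2(1/|x|)$. A function in $V_j$ can take different values in the two squares down to a depth of about $j+L_j$. The patch solve at the origin therefore acts on the window $j\le s\le j+L_j$. In $V_J$, the contact has resistance $\approx N$.

Place a residual of density $c_j$ at depth $j$, with opposite signs in the two squares. Consecutive windows overlap, so each smoothing step only has to correct the two ends of its window, where the accumulated residual is about $L_jc_j$. Thus $\eta_{\rm alg}^2\approx\sum_jL_j^2c_j^2$. The error itself has squared energy about $N(\sum_jc_j)^2$. The quotient is largest for $c_j=L_j^{-2}$, which gives $\Phi_2$.

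## 4. Multilevel solver and a posteriori estimator

We describe the solver of [10] by its action on the algebraic error. Every $e\in V_J$ is the error of some iterate.

**Definition 4.1 (smoothing step).** *Let $f\in V_J$ and $1\le j\le J$. Let $\rho_{\mathbf a}$ be the $a$-orthogonal projection of $f$ onto $V_j^{\mathbf a}$, and set*

$$\rho=S_jf:=\sum_{\mathbf a\in\mathcal V_j}\rho_{\mathbf a},\qquad \sigma^2:=\sum_{\mathbf a\in\mathcal V_j}\|\rho_{\mathbf a}\|_a^2=a(f,\rho),\qquad\lambda:=\frac{\sigma^2}{\|\rho\|_a^2},$$

*with $\lambda:=1$ if $\rho=0$. The step replaces $f$ by $f-\delta$, where $\delta:=\lambda\rho$. We put $\eta:=\|\delta\|_a$.*

The line search and the overlap of the patches give

$$\|f-\delta\|_a^2=\|f\|_a^2-\eta^2,\qquad\eta^2=\lambda\sigma^2,\qquad\lambda\ge\frac1{d+1}\ge\frac14. \tag{4.1}$$

**Definition 4.2 (cycle and estimator).** *A cycle first subtracts from $e$ its $a$-orthogonal projection $\delta_0$ onto $V_0$, with $\eta_0:=\|\delta_0\|_a$ and $\lambda_0:=1$. For $j=1,\dots,J$, it then performs a finite number $\nu_j\ge1$ of smoothing steps on level $j$. The sum of all the values $\eta^2$, including $\eta_0^2$, is $\eta_{\rm alg}(e)^2$.*

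The *basic solver* [10, Definition 4.1] has $\nu_j=1$, and $M$ always denotes its constant (1.2).

The *adaptive solver* [10, Definition 7.1] has parameters $0<\theta<1$ and $\nu_{\max}\ge1$. It stays on a level, for at most $\nu_{\max}$ steps, as long as the latest $\eta^2$ is at least $\theta^2$ times the sum of the earlier ones in the cycle. We denote its constant (1.2) by $M_\theta$.

## 5. Main results

### 5.1. Two model geometries

Let $Q^+:=(0,1)^d$, $Q^-:=(-1,0)^d$, and $\kappa\ge1$. In both examples, $\mathcal K=1$ on $Q^+\cup Q^-$ and $\mathcal K=1/\kappa$ elsewhere, and $\mathcal T_0$ is any fixed mesh that resolves $Q^\pm$.

**Example 5.1 (floating cell).** $\Omega=(-1,2)^d$ with $d\in\{2,3\}$.

**Example 5.2 (checkerboard).** $\Omega=(-1,1)^2$.

### 5.2. Main results

All statements are in the setting of section 2.

**Theorem 5.3 (lower bound).** *In Example 5.1, let $\kappa\ge N^2$ if $d=2$ and $\kappa\ge2^Jp^2$ if $d=3$. Then $M\gtrsim\Phi_d$.*

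**Theorem 5.4 (matching upper bound).** *For every $\mathcal T_0$ and $\mathcal K$, every $e\in V_J$, and every cycle of Definition 4.2,*

$$\|e\|_a^2\lesssim\Phi_d\,\eta_{\rm alg}(e)^2 .$$

For the two hierarchies used in most experiments of [10], the worst-case orders are thus as follows, with $L:=1+\ln p$.

| Degrees for $1\le j<J$ | $d=2$ | $d=3$ |
|---|---|---|
| $p_j=1$ | $J(J+L)$ | $2^Jp^2$ |
| $p_j=p$ | $J+L+J^2/L^2$ | $2^Jp^2$ |

**Theorem 5.5 (checkerboard).** *In Example 5.2,*

$$M\gtrsim1+\frac{\min\{J^2,\kappa\}}{L_{J-1}^2}.$$

*If $p_1=\dots=p_J=p$, then every cycle satisfies $\|e\|_a^2\lesssim(1+J^2/L_J^2)\,\eta_{\rm alg}(e)^2$. If moreover $\kappa\ge J^2$, then (1.4) holds.*

### 5.3. Additional results

**Corollary 5.6 (adaptive smoothing).** *In both examples, $M_\theta\ge\theta^2M/5$ for every $\nu_{\max}$. Hence, for fixed $\theta$, all the bounds above hold for the adaptive solver.*

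The number $M$ refers to the worst single cycle. When the step-sizes stay bounded, slow convergence persists over many cycles.

**Corollary 5.7 (number of iterations).** *Under the hypotheses of Theorem 5.3 or 5.5, let $\Phi$ be the lower bound stated there. There is a nonzero initial error with the following property. Suppose that $n$ cycles with $\nu_j=1$ halve its energy norm, using step-sizes that lie between $1/(d+1)$ and the line-search value and do not exceed some $\bar\lambda\ge1$. Then $n\gtrsim\Phi/\bar\lambda$.*

The step-size safeguard of [8], if applied on every level, enforces this hypothesis with $\bar\lambda=d+1$.

## 6. Proof of the upper bounds

### 6.1. Properties of one smoothing step

We need a splitting in the spirit of [12] that is stable on each element separately, so that the values of $\mathcal K$ play no role. We give an elementary construction and claim no novelty for it.

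**Lemma 6.1 (one-level estimates).** *A smoothing step on level $j$, applied to $f$, satisfies*

$$|a(f,v)|\lesssim\sigma\|v\|_{(j)}\quad\forall v\in V_j,\qquad\qquad\|\delta\|_{\mathcal K}\lesssim\lambda^{1/2}h_j\eta. \tag{6.1}$$

*Proof.* Write $q=p_j$ and $\psi_{\mathbf a}=\psi_{j,\mathbf a}$, and put

$$v_{\mathbf a}:=\psi_{\mathbf a}\big(v-q^{-1}(x-\mathbf a)\cdot\nabla v\big).$$

By Euler's identity, the bracket has degree at most $q-1$ on each element. On a face containing $\mathbf a$, the derivative in the bracket is tangential. On any other face, $\psi_{\mathbf a}=0$. Hence $v_{\mathbf a}\in V_j^{\mathbf a}$. Since $\sum_{\mathbf a}\psi_{\mathbf a}(x)(x-\mathbf a)=0$, we have $\sum_{\mathbf a}v_{\mathbf a}=v$.

On a simplex $T$, the Legendre operator has the eigenvalues $k(k+d)$, $0\le k\le q$, on $\mathbb P_q$. This gives the Bernstein inequality

$$\sum_{\{\mathbf a,\mathbf b\}}\int_T\psi_{\mathbf a}\psi_{\mathbf b}\,|(\mathbf b-\mathbf a)\cdot\nabla u|^2\le q(q+d)\|u\|_T^2\qquad\forall u\in\mathbb P_q,$$

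where the sum is over the edges of $T$. Apply it to the components of $\nabla v$ and use $x-\mathbf a=\sum_{\mathbf b}\psi_{\mathbf b}(\mathbf b-\mathbf a)$. We obtain $\|\nabla v_{\mathbf a}\|_T\lesssim\|\nabla v\|_T+h_j^{-1}\|v\|_T$, and so $\sum_{\mathbf a}\|v_{\mathbf a}\|_a^2\lesssim\|v\|_{(j)}^2$. The first estimate now follows from $a(f,v)=\sum_{\mathbf a}a(\rho_{\mathbf a},v_{\mathbf a})$.

In each element of its patch, $\rho_{\mathbf a}$ vanishes on the face opposite $\mathbf a$. The elementwise Friedrichs inequality gives $\|\rho\|_{\mathcal K}\lesssim h_j\sigma$, and (4.1) gives the second estimate. ∎

### 6.2. Reduction to two approximation constants

For $0\le i\le J$ and $g\in L^2(\Omega)$, let $z=z(i,g)\in H_0^1(\Omega)$ solve

$$b_i(z,v)=2^i(g,v)_{\mathcal K}\qquad\forall v\in H_0^1(\Omega). \tag{6.2}$$

Then $\|z\|_{(i)}\le\|g\|_{\mathcal K}$. Define

$$\varepsilon_i:=\sup_{\|g\|_{\mathcal K}=1}\ \inf_{v\in V_i}\|z-v\|_{(i)}\le1,\qquad\Lambda_i:=\sup_{e\in V_J,\ \|e\|_a=1}\ \inf_{v\in V_i}\|e-v\|_{(i)}^2.$$

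**Proposition 6.2 (reduction).** *Every cycle satisfies*

$$\|e\|_a^2\lesssim\Big(1+\Lambda_0+\sum_{i=1}^J\varepsilon_i^2\Lambda_i\Big)\eta_{\rm alg}(e)^2 .$$

A long step on a fine level can act on coarse scales. We therefore order the analysis by the remaining smoothing time, and we test the residual only at times when the dissipation is below its average. This selection was suggested by work on products of positive contractions [1]. The summation by parts is in the tradition of [4].

*Proof.* Since $\|e\|_a^2=\eta_0^2+\|e-\delta_0\|_a^2$, we may assume that $e$ is $a$-orthogonal to $V_0$. Number the smoothing steps by $t=1,2,\dots$. Let $j(t)$ be the level of step $t$, let $e_t$ be the error after it, and put $e_0:=e$.

*Step 1: selection of steps.* Put $\tau_t:=\lambda_th_{j(t)}^2$, $s_t:=\sum_{u\ge t}\tau_u$, and $I_t:=(s_{t+1},s_t]$. Define a function $\mu$ on $(0,s_1]$ by $\mu:=\eta_t^2/\tau_t$ on $I_t$. Its integral is $\eta_{\rm alg}^2$.

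Let $m$ be the smallest integer with $h_{m+1}^2\le s_1$. Then $s_1<h_m^2$, and $m\le1$ by (4.1). For $m\le i\le J$, the intervals $B_i:=(h_{i+2}^2,h_{i+1}^2]$ are disjoint subsets of $(0,s_1]$. Among the steps for which $I_t$ meets $B_i$, choose $t_i$ to minimize $\eta_t^2/\tau_t$. Then

$$h_i^2\,\eta_{t_i}^2/\tau_{t_i}\lesssim\int_{B_i}\mu. \tag{6.3}$$

Put $n_i:=j(t_i)$ and $t_{m-1}:=n_{m-1}:=0$. Both sequences are nondecreasing. For $i\ge1$, every step on level $i$ has $\tau_t\ge h_{i+1}^2$, so the intervals $I_t$ with $j(t)\ge i$ cover $B_i$. Hence $n_i\ge i$, and in particular $n_J=J$.

*Step 2: estimates between selected steps.* Split $\{m,\dots,J\}$ into maximal runs $[i,i']$ on which the selected step is constant. For one run, write $t:=t_i$, $t^-:=t_{i-1}$, and

$$\Delta:=e_{t^-}-e_t\in V_{n_i},\qquad\xi^2:=\int_{B_i}\mu+\sum_{t^-<u\le t}\eta_u^2 .$$

The sum of $\xi^2$ over all runs is at most $2\eta_{\rm alg}^2$.

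We have $\sum_{u>t^-}\tau_u\le h_i^2$. For $i=m$ this is the choice of $m$, and for $i>m$ it holds because $I_{t^-}$ meets $B_{i-1}$. By (6.1) and the Cauchy–Schwarz inequality, $2^i\|\Delta\|_{\mathcal K}\lesssim\xi$.

Since $h_{n_i}\|v\|_{(n_i)}\le h_i\|v\|_{(i)}$, (6.1) and (6.3) give

$$|a(e_t,v)|\le|a(e_{t-1},v)|+\eta_t\|v\|_a\lesssim\xi\|v\|_{(i)}\qquad\forall v\in V_{n_i}.$$

By (4.1), $\|\Delta\|_a^2=\sum_{t^-<u\le t}\eta_u^2-2a(e_t,\Delta)$. Therefore $\|\Delta\|_{(i)}^2\lesssim\xi^2+\xi\|\Delta\|_{(i)}$, and we conclude that

$$\|\Delta\|_{(i)}\lesssim\xi,\qquad|a(e_t,v)|+|a(e_{t^-},v)|\lesssim\xi\|v\|_{(i)}\quad\forall v\in V_{n_i}. \tag{6.4}$$

*Step 3: test functions.* For $m-1\le i\le J$, let $w_i$ be $e$ minus its $b_i$-orthogonal projection onto $V_{n_i}$. Put $F_i:=\|w_i\|_{(i)}^2$ and $X_i:=4^i\|w_i\|_{\mathcal K}^2$. Orthogonality gives

$$F_i+\|w_{i-1}-w_i\|_{(i)}^2=\|w_{i-1}\|_{(i)}^2=F_{i-1}+3X_{i-1}. \tag{6.5}$$

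On a run $[i,i']$ the space does not change, so also

$$\|w_i-w_{i'}\|_{(i)}^2=\|w_{i'}\|_{(i)}^2-F_i\le F_{i'}-F_i\le3\sum_{i\le l<i'}X_l. \tag{6.6}$$

For each run, $b_i(\Delta,w_i)=0$ yields

$$a(e_{t^-},w_{i-1})-a(e_t,w_{i'})=a(e_{t^-},w_{i-1}-w_i)-4^i(\Delta,w_i)_{\mathcal K}+a(e_t,w_i-w_{i'}).$$

As $w_J=0$, the left-hand sides sum to $a(e,w_{m-1})=\|e\|_a^2$. By (6.4)–(6.6),

$$\|e\|_a^4\lesssim\eta_{\rm alg}^2\Big(F_{m-1}+\sum_{i=m-1}^JX_i\Big). \tag{6.7}$$

For $i\ge1$ we have $V_i\subset V_{n_i}$, so $2^i(g,w_i)_{\mathcal K}=b_i(z-v,w_i)$ for all $v\in V_i$. This Aubin–Nitsche argument gives $X_i\le\varepsilon_i^2F_i\le\varepsilon_i^2\Lambda_i\|e\|_a^2$. For $i\le0$ we have $X_i\le F_i\le F:=\Lambda_0\|e\|_a^2$. It remains to prove, uniformly in $m$, that

$$\sum_{i=m-1}^0X_i\lesssim F. \tag{6.8}$$

*Step 4: nonpositive indices.* Work in $L^2(\Omega)$ with the inner product $(\cdot,\cdot)_{\mathcal K}$. Put $\hat b_i:=4^{-i}b_i$, so that $\hat b_i=\frac14\hat b_{i-1}+\frac34(\cdot,\cdot)_{\mathcal K}$. Define $G_ig\in V_{n_i}$ by $\hat b_i(G_ig,v)=(g,v)_{\mathcal K}$ for all $v\in V_{n_i}$. Then $G_i$ is symmetric and $0\le G_i\le1$.

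For $m\le i\le0$, let $D_i:=G_i-G_{i-1}$, with operator norm $d_i$. Expanding the square shows that

$$(D_ig,g)_{\mathcal K}=\hat b_i(D_ig,D_ig)+\tfrac34\big((G_{i-1}-G_{i-1}^2)g,g\big)_{\mathcal K}. \tag{6.9}$$

In particular $0\le D_i\le1$ and $\|G_{i-1}-G_{i-1}^2\|\le\frac43d_i$.

Let $\Pi$ take mean values on the elements of $\mathcal T_0$. If $\Pi g=0$, the elementwise Poincaré inequality gives

$$(G_ig,g)_{\mathcal K}\lesssim\|G_ig\|_a\|g\|_{\mathcal K}\le2^i(G_ig,g)_{\mathcal K}^{1/2}\|g\|_{\mathcal K}.$$

Since $0\le D_i\le G_i$, it follows that $d_i\lesssim\operatorname{tr}(\Pi D_i\Pi)+4^i$. The traces telescope to at most $\#\mathcal T_0$, so $\sum_id_i\lesssim1$.

The orthogonality properties of $w_i$ and $w_{i-1}$ give

$$(w_{i-1}-w_i,g)_{\mathcal K}=\hat b_i(w_{i-1},G_ig)=\tfrac34(w_{i-1},G_{i-1}g)_{\mathcal K}+\hat b_i(w_{i-1},D_ig).$$

Put $x_i:=2^iw_i$, so that $\|x_i\|_{\mathcal K}^2=X_i\le F$. Let $O_i$ stand for any term of norm $\lesssim(Fd_i)^{1/2}$. By (6.9), the last identity says that $x_i=(2-\frac32G_{i-1})x_{i-1}+O_i$. Consequently,

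$$G_ix_i=\tfrac12G_{i-1}x_{i-1}+O_i,\qquad(1-G_{i-1})x_{i-1}=\tfrac12(1-G_i)x_i+O_i.$$

Solve the first recursion forward from $i=m-1$ and the second backward from $i=0$. Young's convolution inequality gives $\sum_{i=m-1}^0\|x_i\|_{\mathcal K}^2\lesssim F(1+\sum_id_i)\lesssim F$, which is (6.8). ∎

### 6.3. Estimation of the approximation constants

We start with a discrete Sobolev inequality of a standard type; compare [2, 5].

**Lemma 6.3 (oscillation).** *Let $\Theta_i:=N$ if $d=2$ and $\Theta_i:=2^{J-i}p^2$ if $d=3$. For $e\in V_J$, $0\le i\le J$, and $T\in\mathcal T_i$,*

$$h_i^{d-2}(\operatorname{osc}_Te)^2\lesssim\Theta_i\|\nabla e\|_T^2 .$$

*Consequently, $\Lambda_i\lesssim\Theta_i$.*

*Proof.* Scale $T$ to unit size, subtract the mean of $e$, and put $\beta:=2^{i-J}p^{-2}$. By Markov's inequality, $|e|\ge\frac12\|e\|_{L^\infty(T)}$ on a subset of $T$ of measure $\gtrsim\beta^d$. Thus $\|e\|_{L^\infty(T)}\lesssim\beta^{-d/s}\|e\|_{L^s(T)}$ for $s\ge2$.

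For $d=3$, use the Sobolev inequality with $s=6$. For $d=2$, use $\|e\|_{L^s(T)}\lesssim\sqrt s\,\|\nabla e\|_T$ with $s=2+\ln(1/\beta)$. The bound on $\Lambda_i$ follows by piecewise affine nodal interpolation on $\mathcal T_i$. ∎

For the rest of this subsection, $d=2$. The next lemma shows that degree $p_i$ can imitate a number of mesh refinements proportional to $\ln p_i$. Second derivatives are taken elementwise on $\mathcal T_i$.

**Lemma 6.4 (degree replaces refinement).** *Let $\ell:=\lfloor\frac18\log_2p_i\rfloor\ge1$ and $\varrho:=2^{-\ell}$. Let $u\in H_0^1(\Omega)$ be constant on $\omega_{i+\ell}^{\mathbf a}$ for each $\mathbf a\in\mathcal V_i$. Then there is $v\in V_i$ with $\|u-v\|_{(i)}\lesssim\|u\|_a$. If $u$ is elementwise in $H^2$, then also*

$$\|u-v\|_{(i)}\lesssim\varrho h_i\|\nabla^2u\|_{\mathcal K}+\varrho^{1/2}\|u\|_a.$$

*Proof.* Let $y$ be the piecewise affine Scott–Zhang interpolant [13] of $u$ on $\mathcal T_{i+\ell}$. For a node on an edge of $\mathcal T_i$, choose the averaging edge inside such an edge, and inside $\partial\Omega$ for boundary nodes. At the vertices of $\mathcal T_i$ the choice is immaterial, because $u$ is constant nearby. Hence, for each $T\in\mathcal T_i$, $y|_T$ is a Scott–Zhang interpolant of $u|_T$. With $T$ scaled to unit size,

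$$\|u-y\|_{H^1(T)}\lesssim\min\{\|\nabla u\|_T,\ \varrho\|\nabla^2u\|_T\},\qquad\|\nabla y\|_{L^\infty(T)}\lesssim\varrho^{-1}\|\nabla u\|_T.$$

Let $v|_T$ be the Bernstein polynomial of $y|_T$ of degree $q=p_i$. That is, $v(x)=\mathbb E\,y((Z_1+\dots+Z_q)/q)$, where the $Z_k$ are independent random vertices of $T$ with mean $x$. The trace of $v$ on an edge depends only on the trace of $y$, so $v\in V_i$. Also $|v-y|\lesssim q^{-1/2}\|\nabla y\|_{L^\infty(T)}$.

For vertices $\mathbf a,\mathbf b$ of $T$ and $W:=Z_1+\dots+Z_{q-1}$,

$$(\mathbf b-\mathbf a)\cdot\nabla v(x)=q\,\mathbb E\Big[y\Big(\frac{W+\mathbf b}q\Big)-y\Big(\frac{W+\mathbf a}q\Big)\Big].$$

Both arguments have mean squared distance $\lesssim1/q$ from $x$. When both lie in the fine triangle containing $x$, the difference quotient equals $(\mathbf b-\mathbf a)\cdot\nabla y(x)$. Let $D(x)$ be the distance from $x$ to the fine edges. Chebyshev's inequality gives

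$$|\nabla(v-y)(x)|\lesssim\|\nabla y\|_{L^\infty(T)}\min\{1,(qD(x)^2)^{-1}\}.$$

The set $\{D<s\}$ has measure $\lesssim s/\varrho$, and $q^{-1/2}\le\varrho^4$. Therefore

$$\|v-y\|_{H^1(T)}^2\lesssim q^{-1/2}\varrho^{-3}\|\nabla u\|_T^2\le\varrho\|\nabla u\|_T^2 .$$

Multiply the squared estimates by $\mathcal K|_T$ and sum over $T$. ∎

Fix $R:=c_0h_i$, with $c_0$ depending only on $\mathcal T_0$, so that for $r\le R$ the sets $U_{\mathbf a}(r):=\{x\in\omega_i^{\mathbf a}:|x-\mathbf a|<r\}$, $\mathbf a\in\mathcal V_i$, are pairwise disjoint unions of circular sectors. In polar coordinates $(r,\vartheta)$ on $U_{\mathbf a}(R)$, the coefficient depends only on $\vartheta$.

**Lemma 6.5 (the dual solution near vertices).** *Let $z$ solve (6.2) with $\|g\|_{\mathcal K}=1$, and put*

$$H_{\mathbf a}(r):=\int\mathcal Kz(r,\vartheta)^2\,d\vartheta,\qquad E_{\mathbf a}(r):=\int_{U_{\mathbf a}(r)}\mathcal K|\nabla z|^2 .$$

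*Then*

$$\sum_{\mathbf a\in\mathcal V_i}\Big(\sup_{0<r\le R}H_{\mathbf a}(r)+\int_0^RE_{\mathbf a}(r)\frac{dr}r\Big)\lesssim1,\qquad\|\operatorname{dist}(\cdot,\mathcal V_i)\nabla^2z\|_{\mathcal K}\lesssim1. \tag{6.10}$$

*Proof.* Rescale so that $h_i=1$. Then $-\nabla\cdot(\mathcal K\nabla z)=\mathcal K\phi$, with $\|z\|_{\mathcal K}+\|z\|_a+\|\phi\|_{\mathcal K}\lesssim1$. Fix $\mathbf a$, drop it from the notation, and put $A:=\int_{U(R)}\mathcal K(z^2+|\nabla z|^2+\phi^2)$.

The trace inequality on each sector and the Cauchy–Schwarz inequality along rays give $H(s)\lesssim A(1+\ln(R/s))$. For $0<r<R$, test the equation with $\chi z$, where $\chi:=\ln(R/\max\{r,|x-\mathbf a|\})$ on $U(R)$ and $\chi:=0$ elsewhere. This gives

$$\tfrac12H(r)+\int_r^RE(s)\frac{ds}s=\tfrac12H(R)+\int_{U(R)}\mathcal K\phi z\chi .$$

The last integral is at most $A^{1/2}\big(\int_0^RH(s)\ln^2(R/s)\,s\,ds\big)^{1/2}\lesssim A$. Taking the supremum over $r$ and summing over $\mathbf a$ proves the first estimate.

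For the second, take a disk $B$ centered at $x$ whose radius $r$ is a small fixed multiple of $\operatorname{dist}(x,\mathcal V_i)$. It meets at most one edge, and in $B\cap\Omega$ the coefficient is invariant under translations along that edge. Let $B'$ be the concentric disk of half the radius, and let $\partial_\parallel$ be the derivative along the edge, or in any direction if there is no edge. Tangential difference quotients give

$$\int_{B'\cap\Omega}\mathcal K|\nabla\partial_\parallel z|^2\lesssim\int_{B\cap\Omega}\mathcal K\big(\phi^2+r^{-2}|\nabla z|^2\big),$$

with a constant independent of $\mathcal K$. The remaining second derivative is controlled by $-\Delta z=\phi$ in each element. Multiply by $r^2$ and sum over a covering with bounded overlap. ∎

**Lemma 6.6 (logarithmic gains).** *For $d=2$ and $0\le i\le J$, we have $\Lambda_i\lesssim N/L_i$ and $\varepsilon_i^2\lesssim1/L_i$.*

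*Proof.* For bounded $p_i$, use Lemma 6.3 and $\varepsilon_i\le1$. We may thus assume that $p_i$ is so large that Lemma 6.4 applies, $\ln(1/\varrho)\approx L_i$, and $\omega_{i+\ell}^{\mathbf a}\subset U_{\mathbf a}(\varrho^{1/2}R)$.

Choose radial cutoffs $0\le\chi_{\mathbf a}\le1$, equal to one for $r\le\varrho^{1/2}R$ and to zero for $r\ge\varrho^{1/4}R$, as a fixed smooth function of $\ln(R/r)/\ln(1/\varrho)$. Then

$$r|\nabla\chi_{\mathbf a}|+r^2|\nabla^2\chi_{\mathbf a}|\lesssim L_i^{-1},\qquad\int_0^R\big(|\nabla\chi_{\mathbf a}|^2+h_i^{-2}\chi_{\mathbf a}^2\big)\,r\,dr\lesssim L_i^{-1}.$$

For $e\in V_J$, put $u:=e-\sum_{\mathbf a}\chi_{\mathbf a}(e-e(\mathbf a))\in H_0^1(\Omega)$. Lemma 6.3 gives $\|e-u\|_{(i)}^2\lesssim(1+N/L_i)\|e\|_a^2$. Since $L_i\le N$, the first estimate of Lemma 6.4 proves the bound on $\Lambda_i$.

For $z$ as in Lemma 6.5, put $u:=(1-\sum_{\mathbf a}\chi_{\mathbf a})z$. Each $E_{\mathbf a}$ is nondecreasing, so (6.10) gives $\sum_{\mathbf a}E_{\mathbf a}(\varrho^{1/4}R)\lesssim L_i^{-1}$. With the other bounds in (6.10), this yields

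$$\|z-u\|_{(i)}^2\lesssim L_i^{-1},\qquad\|u\|_a\lesssim1,\qquad h_i\|\nabla^2u\|_{\mathcal K}\lesssim\varrho^{-1/2}.$$

The second estimate of Lemma 6.4 now gives $\varepsilon_i^2\lesssim L_i^{-1}+\varrho\lesssim L_i^{-1}$. ∎

### 6.4. Conclusion of the upper bounds

*Proof of Theorem 5.4.* Apply Proposition 6.2. For $d=2$, Lemma 6.6 gives $\Lambda_0\lesssim N$ and $\varepsilon_i^2\Lambda_i\lesssim N/L_i^2$. For $d=3$, use $\varepsilon_i\le1$ and $\sum_i\Lambda_i\lesssim2^Jp^2$ from Lemma 6.3. ∎

*Proof of the upper bound in Theorem 5.5.* Each quadrant has sides on $\partial\Omega$. The Friedrichs inequality on the quadrants gives $\|e\|_{\mathcal K}\lesssim\|e\|_a$, so $\Lambda_0\lesssim1$. Proposition 6.2 and Lemma 6.6 then give the factor $1+JN/L_J^2\lesssim1+J^2/L_J^2$. ∎

## 7. Proof of the lower bounds

We now work in Example 5.1 or 5.2. In both,

$$\|v\|_{\mathcal K}\lesssim\|v\|_a\qquad\forall v\in V_0. \tag{7.1}$$

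On $Q^-$ this follows from the boundary condition. On $Q^+$ it then follows from continuity at the origin and equivalence of norms in finite dimension. On the rest of $\Omega$ it follows from the global Friedrichs inequality, multiplied by $1/\kappa$.

### 7.1. Functionals that a cycle hardly changes

Let $\mathcal R\ne0$ be a linear functional on $V_J$. Define $\varphi\in V_J$ and $\zeta_k\in V_k$, $0\le k\le J$, by

$$a(\varphi,v)=\mathcal R(v)\quad\forall v\in V_J,\qquad b_k(\zeta_k,v)=\mathcal R(v)\quad\forall v\in V_k .$$

Put

$$\Gamma:=\|\varphi\|_a=\sup_{v\in V_J\setminus\{0\}}\frac{\mathcal R(v)}{\|v\|_a},\qquad\gamma^2:=\|\zeta_J\|_{(J)}^2+\sum_{k=0}^{J-1}4^k\|\zeta_k\|_{\mathcal K}^2 .$$

For the basic solver, the index $k$ now labels the single step on level $k$, and $e_k$ is the error after it.

**Lemma 7.1 (change in one cycle).** *There are numbers $\gamma_k\ge0$ with $\sum_k\gamma_k^2\lesssim\gamma^2$ such that, for every initial error,*

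$$\Big|\mathcal R\Big(\sum_{k=0}^J\delta_k\Big)\Big|\lesssim\sum_{k=0}^J\gamma_k\lambda_k^{1/2}\eta_k .$$

*Proof.* We have $\mathcal R(\delta_k)=a(\zeta_k,\delta_k)+4^k(\zeta_k,\delta_k)_{\mathcal K}$. By (6.1) and (7.1), the second term is $\lesssim2^k\|\zeta_k\|_{\mathcal K}\lambda_k^{1/2}\eta_k$ in modulus. For the first terms, summation by parts gives

$$\sum_{k=0}^Ja(\zeta_k,\delta_k)=a(\zeta_0,\delta_0)+\sum_{k=1}^Ja(\zeta_k-\zeta_{k-1},e_{k-1})-a(\zeta_J,e_{J-1}-\delta_J).$$

Use (6.1), $\sigma_k\le2\eta_k$, and $\lambda_k\ge\frac14$. The claimed inequality follows with

$$\gamma_k:=2^k\|\zeta_k\|_{\mathcal K}+\|\zeta_k-\zeta_{k-1}\|_{(k)},$$

where $\zeta_{-1}:=0$ and where $\|\zeta_J\|_{(J)}$ is added for $k=J$. Finally,

$$\|\zeta_k-\zeta_{k-1}\|_{(k)}^2=\mathcal R(\zeta_k)-\mathcal R(\zeta_{k-1})+3\cdot4^{k-1}\|\zeta_{k-1}\|_{\mathcal K}^2 ,$$

and these terms sum to at most $3\gamma^2$. ∎

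The factors $\lambda_k^{1/2}$ leave open the possibility that a long step removes the slow error. We exclude this by adding a small oscillation on each level, invisible to all earlier levels.

**Lemma 7.2 (oscillations).** *For $1\le k\le J$ there is $u_k\in V_k$, $a$-orthogonal to $V_{k-1}$, with $\|u_k\|_a=1$ and $\|S_ku_k\|_a\gtrsim1$.*

*Proof.* It suffices to find $0\ne u\in V_k$, orthogonal to $V_{k-1}$, with $a(S_ku,u)\gtrsim\|u\|_a^2$. Write $q=p_k$.

Let $q\le2$. Take the hat function $\psi$ on $\mathcal T_k$ at the midpoint of an interior edge of $\mathcal T_{k-1}$. On each element of $\mathcal T_{k-1}$ containing this edge, $\psi$ is not a polynomial. By scaling, its distance to $\mathbb P_2$ in the $H^1$-seminorm of that element is comparable to its own seminorm. So the component $u$ of $\psi$ orthogonal to $V_{k-1}$ satisfies $\|u\|_a\gtrsim\|\psi\|_a$. Hence

$$a(S_ku,u)\ge\frac{a(u,\psi)^2}{\|\psi\|_a^2}=\frac{\|u\|_a^4}{\|\psi\|_a^2}\gtrsim\|u\|_a^2 .$$

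Let $q\ge3$, and fix $T\in\mathcal T_{k-1}$. Counting interior Lagrange nodes,

$$\dim\big(V_k\cap H_0^1(T)\big)=\binom{2q-1}d>\binom{q-2+d}d=\dim\mathbb P_{q-2}.$$

So some $u\ne0$ in this space is $L^2(T)$-orthogonal to $\mathbb P_{q-2}$. Integration by parts shows that it is $a$-orthogonal to $V_{k-1}$. The Friedrichs inequality gives $\|u\|_{(k)}\lesssim\|u\|_a$, and (6.1) with $f=v=u$ gives the claim. ∎

**Proposition 7.3 (lower bound from a functional).** *There holds $M\gtrsim1+\Gamma^2/\gamma^2$.*

*Proof.* Take $e:=\varphi+\sum_{k=1}^J\pm\gamma_ku_k$, and choose the signs in the order $k=1,\dots,J$. The functions $u_l$ with $l>k$ are orthogonal to $V_k$, so they do not affect steps $0,\dots,k$. Hence $\rho_k=y_k\pm\gamma_kS_ku_k$, where $y_k$ is determined by the earlier signs. By the parallelogram law, one of the signs gives $\|\rho_k\|_a\gtrsim\gamma_k$. With this choice,

$$\lambda_k\gamma_k\lesssim\eta_k,\qquad1\le k\le J.$$

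Put $\Delta:=\sum_{k=0}^J\delta_k$. Lemma 7.1 and Hölder's inequality give

$$|\mathcal R(\Delta)|\lesssim\gamma_0\eta_0+\sum_{k=1}^J\gamma_k^{1/2}\eta_k^{3/2}\lesssim\gamma\eta_{\rm alg}+\gamma^{1/2}\eta_{\rm alg}^{3/2}.$$

The $u_k$ are orthonormal, so $\|e-\varphi\|_a\lesssim\gamma$. By (1.1),

$$\eta_{\rm alg}^2=2a(e,\Delta)-\|\Delta\|_a^2\le2\mathcal R(\Delta)+\|e-\varphi\|_a^2\lesssim\gamma\eta_{\rm alg}+\gamma^{1/2}\eta_{\rm alg}^{3/2}+\gamma^2 .$$

Thus $\eta_{\rm alg}\lesssim\gamma$, while $\|e\|_a\ge\Gamma-C\gamma$. Together with $M\ge1$, this proves the claim. ∎

### 7.2. A dipole functional in two dimensions

Let $d=2$. Define the annular sectors $A_m:=\{x\in Q^+:h_{m+1}<|x|<h_m\}$ and the functionals

$$g_m(v):=\frac1{|A_m|}\int_{A_m}\big(v(x)-v(-x)\big)\,dx,\qquad m\ge0 .$$

**Lemma 7.4 (size of $\gamma$).** *Let $c_0\ge\dots\ge c_J\ge0$ and $\mathcal R:=\sum_{m=0}^Jc_mg_m$. Then $\gamma^2\lesssim\sum_{k=0}^JL_k^2c_k^2$.*

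*Proof.* Recall that $\mathcal K=1$ on $Q^\pm$. For $v\in H_0^1(\Omega)$,

$$|g_m(v)|\lesssim2^{m-k}\|v\|_{(k)}\quad(m\ge0),\qquad|g_m(v)|\lesssim(1+m-k)^{1/2}\|v\|_{(k)}\quad(m\ge k). \tag{7.2}$$

The first bound is the Cauchy–Schwarz inequality. The second follows by comparing the means over consecutive sectors with the Poincaré inequality.

For $v\in V_k$, an inverse inequality bounds $|\nabla v|$ on $Q^\pm$ by $Cp_k^2h_k^{-1}\|v\|_a$. Since $v$ is continuous at the origin and $p_k^2\le2^{3L_k}$,

$$|g_m(v)|\lesssim2^{k+3L_k-m}\|v\|_a\qquad\forall v\in V_k. \tag{7.3}$$

Let $\|g\|_{\mathcal K}=1$, let $z=z(k,g)$, and let $z_k$ be the $b_k$-orthogonal projection of $z$ onto $V_k$. Then $\|z_k\|_{(k)}\le1$ and $2^k(g,\zeta_k)_{\mathcal K}=\mathcal R(z_k)$.

For $m\ge k$ we have $|g_m(z)|\lesssim1$. This follows from (6.10) at the origin if $h_m\le c_0h_k$, and from the first bound in (7.2) otherwise. Lemma 6.6 gives $\|z-z_k\|_{(k)}\lesssim L_k^{-1/2}$. The second bound in (7.2), applied to $z-z_k$, therefore yields

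$$|g_m(z_k)|\lesssim1\qquad\text{for }k\le m\le k+3L_k .$$

Using (7.3) for larger $m$, we obtain $\sum_{m\ge k}|g_m(z_k)|\lesssim L_k$. Take the supremum over $g$ and use the monotonicity of $c_m$:

$$2^k\|\zeta_k\|_{\mathcal K}\lesssim\sum_{m<k}2^{m-k}c_m+L_kc_k .$$

Also, $\|\zeta_J\|_{(J)}\lesssim\sum_{m\le J}2^{m-J}c_m$ by (7.2). Young's convolution inequality completes the proof. ∎

### 7.3. Conclusion of the lower bounds

Let $\mathcal I$ denote piecewise affine nodal interpolation on $\mathcal T_J$. Let $\psi_j$ be the hat function of the origin on $\mathcal T_j$. It satisfies $1-\psi_j(x)\approx\min\{1,|x|/h_j\}$. Fix a smooth function $0\le\Xi\le1$ of $x/|x|$ that equals one on $Q^+$ and zero on $Q^-$.

*Proof of the lower bound in Theorem 5.5.* Put $n:=\min\{J,\lfloor\sqrt\kappa\rfloor\}$. Take $c_m:=1$ for $m<n$ and $c_m:=0$ otherwise. Lemma 7.4 gives $\gamma^2\lesssim nL_{J-1}^2$.

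With $s:=\log_2(1/|x|)$, let

$$u:=\Xi\,\max\{0,\min\{s,n-s\}\},\qquad v:=\mathcal Iu\in V_J .$$

The function $u$ vanishes on $Q^-$. Its gradient is $\lesssim(|x|+h_n)^{-1}$ on $Q^+$ and $\lesssim n(|x|+h_n)^{-1}$ elsewhere. Since $h_J\le h_n$, the same statements hold for $v$, and $|u-v|\lesssim1$ on $Q^+$. Consequently,

$$\|v\|_a^2\lesssim n+n^3/\kappa\lesssim n,\qquad\mathcal R(v)\ge cn^2-Cn .$$

If $n$ exceeds a fixed constant, this gives $\Gamma^2\gtrsim n^3$. In all cases, $1+\Gamma^2/\gamma^2\gtrsim1+n^2/L_{J-1}^2$, and Proposition 7.3 applies. ∎

*Proof of Theorem 5.3.* We construct functions that equal one on $Q^+$ and have little energy.

Multiply $\Xi$ by a fixed smooth cutoff, with values in $[0,1]$, that equals one on $Q^+$ and zero on $\partial\Omega$. Assign the value zero at the origin, and let $Y$ be the nodal interpolant of the result. Then $0\le Y\le1-\psi_J$, with $Y=0$ on $Q^-$ and $Y=1-\psi_J$ on $Q^+$. Moreover, $|\nabla Y|\lesssim(|x|+h_J)^{-1}$.

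For $\pi\in\mathbb P_p$, nondecreasing on $[0,1]$ with $\pi(0)=0$ and $\pi(1)=1$, put

$$v_\pi:=\pi(\psi_J)+\frac{1-\pi(\psi_J)}{1-\psi_J}\,Y .$$

The quotient is a polynomial in $\psi_J$ of degree at most $p-1$, so $v_\pi\in V_J$. We have $v_\pi=1$ on $Q^+$ and $v_\pi=\pi(\psi_J)$ on $Q^-$. The function $Y/(1-\psi_J)$ takes values in $[0,1]$ and has gradient $\lesssim|x|^{-1}$. Hence

$$\|v_\pi\|_a^2\lesssim h_J^{d-2}\int_0^1\pi'(1-t)^2\,t^{d-1}\,dt+\frac1\kappa\int_\Omega\frac{(1-\pi(\psi_J))^2}{|x|^2}\,dx. \tag{7.4}$$

*The case $d=3$.* Take $\mathcal R(v):=\int_{Q^+}v$. Then $\|\zeta_k\|_{(k)}\le2^{-k}$, so $\gamma\lesssim1$.

Let $n:=\lceil p/2\rceil$, and choose $\pi'(1-t)$ proportional to $(\sin n\vartheta/\sin\vartheta)^4$, where $t=\sin^2\vartheta$. This expression is a polynomial in $t$ of degree $2n-2\le p-1$. It is at most $\min\{n^4,t^{-2}\}$, and its integral over $0<t<1$ is $\gtrsim n^2$. Thus $\pi'(1-t)\lesssim\min\{n^2,(nt)^{-2}\}$, and (7.4) gives

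$$\|v_\pi\|_a^2\lesssim h_Jp^{-2}+\kappa^{-1}\lesssim\Phi_3^{-1}.$$

Since $\mathcal R(v_\pi)=1$, we obtain $\Gamma^2/\gamma^2\gtrsim\Phi_3$.

*The case $d=2$.* In Lemma 7.4, take $c_m:=L_m^{-2}$ for $m\le J/2$ and $c_m:=0$ otherwise. Put $\Sigma:=\sum_mc_m$. Then $\gamma^2\lesssim\Sigma$. By monotonicity of the degrees, $\Sigma\ge\frac12\sum_{m=0}^JL_m^{-2}$. It suffices to find $v\in V_J$ with

$$\|v\|_a^2\lesssim N^{-1},\qquad g_m(v)\gtrsim1\quad\text{for }0\le m\le J/2, \tag{7.5}$$

because then $\Gamma^2/\gamma^2\gtrsim N\Sigma\gtrsim\Phi_2$.

Suppose that $L_J\ge J$. Let $\pi(s)$ be the average of the powers $s^{2^l}$, $0\le l\le\log_2p$. Then

$$\pi'(1-t)\lesssim L_J^{-1}\min\{p,t^{-1}\},\qquad t\le1-\pi(1-t)\le\min\{1,pt\}.$$

By (7.4), $\|v_\pi\|_a^2\lesssim L_J^{-1}+N/\kappa\lesssim N^{-1}$. On $-A_m$ we have $1-v_\pi\ge1-\psi_J\gtrsim1$. So $v=v_\pi$ satisfies (7.5).

Suppose that $L_J<J$. Put

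$$y:=\frac1{J+1}\sum_{j=0}^J\psi_j,\qquad v:=\mathcal I\big(y+(1-y)Y\big).$$

Then $v=1$ on $Q^+$ and $v=y$ on $Q^-$. We have $|\nabla y|\lesssim J^{-1}(|x|+h_J)^{-1}$ and $|\nabla v|\lesssim(|x|+h_J)^{-1}$ in $\Omega$. Therefore $\|v\|_a^2\lesssim J^{-1}+J/\kappa\lesssim N^{-1}$. On $-A_m$ we have $1-\psi_j\gtrsim1$ for all $j\ge m$, so $1-y\gtrsim1$ there if $m\le J/2$. This proves (7.5) again.

In both dimensions, Proposition 7.3 gives $M\gtrsim\Phi_d$. ∎

### 7.4. Proofs of the corollaries

*Proof of Corollary 5.6.* Let $e\ne0$, and let $\eta_{\rm alg}$ and $\delta_0$ be produced by the basic solver. By Theorem 5.4, $\eta_{\rm alg}>0$. The origin is an interior vertex of $\mathcal T_0$, so there is $u_0\in V_0$ with $\|u_0\|_a=2\eta_{\rm alg}/\theta$.

Start the adaptive solver from $\tilde e:=e-\delta_0+u_0$. The coarse solve removes $u_0$. Every smoothing step of the basic cycle has $\eta^2\le\eta_{\rm alg}^2<\theta^2\|u_0\|_a^2$. So the adaptive solver performs exactly those steps and no others. Its squared estimator is at most $(1+4/\theta^2)\eta_{\rm alg}^2\le5\theta^{-2}\eta_{\rm alg}^2$, whereas $\|\tilde e\|_a\ge\|e\|_a$. This gives $M_\theta\ge\theta^2M/5$. The upper bounds were proved for every cycle. ∎

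*Proof of Corollary 5.7.* For an admissible step-size, define $\eta^2:=\lambda\sigma^2$. Then $\|\delta\|_a\le\eta$, and the squared error decreases by at least $\eta^2$. The proofs of Lemmas 6.1 and 7.1 remain valid.

Take the functional $\mathcal R$ from the proof of the relevant theorem, and start from $e^0:=\varphi$. The squared estimators of all cycles sum to at most $\Gamma^2$. By Lemma 7.1, the error $e^n$ after $n$ cycles satisfies

$$\Gamma\|e^n\|_a\ge\mathcal R(e^n)\ge\Gamma^2-C\gamma(n\bar\lambda)^{1/2}\Gamma .$$

If $\|e^n\|_a\le\Gamma/2$, then $n\bar\lambda\gtrsim\Gamma^2/\gamma^2$ and $n\bar\lambda\ge1$. Section 7.3 showed that $1+\Gamma^2/\gamma^2\gtrsim\Phi$. ∎

## 8. Conclusions and future work

For uniform refinement and scalar coefficients resolved by the coarsest mesh, the contrast can be removed from the bounds of [10] at the price $\Phi_d$, and in general at no lower price. In three dimensions, the estimator can be smaller than the algebraic error by a factor of order $2^{J/2}p$, whatever the intermediate degrees. In two dimensions, the intermediate degrees matter, and level $j$ contributes with the weight $(1+\ln p_j)^{-2}$. Neither the line search nor adaptive smoothing with fixed $\theta$ avoids these losses.

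Several questions remain open. Our checkerboard bounds are shown to match only for $\kappa\ge J^2$ and $p_1=\dots=p_J$. For unrestricted step-sizes, the lower bounds concern the worst single cycle, and we do not know whether occasional very long steps can improve the asymptotic rate. Graded meshes and Krylov acceleration are not covered.
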